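# A COVARIANCE PROOF OF THE COVERAGE LOSS OF POOLED TRANSPORT UNDER LABEL SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal predictors that fit optimal transport to pooled calibration and query inputs can miss their coverage target when class proportions change. In a class-symmetric population, Anonymous (2027) proves that a small change causes a quadratic shortfall, and shows by a second argument that with two classes every change causes a shortfall. We derive both statements from one exact identity, which expresses the change in class proportions as an average covariance with the transport scaling. Applied to the change itself, the identity gives the quadratic law with the same coefficient and remainder. Applied to the vector of class coverages, it writes the shortfall as a sum of nonnegative terms. The proof never solves for the fitted bias and needs no separate two-class analysis. It also gives more: the global sign holds for any number of classes and any query fraction.

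## 1 INTRODUCTION

Conformal prediction uses labeled calibration data to build label sets that contain the truth with a prescribed probability (Vovk et al., 2005). Conf-OT makes these sets smaller by rescaling a classifier's probabilities until their average over calibration and query images matches the calibration label proportions (Silva-Rodríguez et al., 2025). Under label shift, those proportions no longer describe the pool.

Theorem 1 of Anonymous (2027), which we call the source theorem, quantifies the resulting loss for a class-symmetric model. Its local part gives the leading term of the coverage gap for small shifts. Its global part says that the gap is negative for every nonzero shift when there are two classes and the calibration and query samples have equal size. The original proof handles the local part by solving a linearized transport constraint, and the global part by studying a scalar fixed-point equation in log-odds coordinates.

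Neither equation has to be analyzed. Before rescaling, the pooled mean prediction misses its target by an exact multiple of the shift. Rescaling must cancel this error, and the effect of rescaling on any average is a covariance.

We make two contributions.

- We prove both parts of the source theorem from this identity and one exchange of two labels (Theorem 1).
- We extend the global sign to all class counts and query fractions. A supplementary argument shows that the hypotheses of the local part already force strict undercoverage at every nonzero shift (Proposition 1).

## 2 RELATED WORK

**Pooled transport under shift.** Transductive conformal scores retain their guarantee when they remain exchangeable (Gazin et al., 2024), whereas label shift calls for reweighted calibration (Podkopaev & Ramdas, 2021). Sharma & Dutta (2026) find that Conf-OT does not restore worst-class coverage under shift. Khodabandeh Yalabadi et al. (2026) show how a mismatched transport marginal starves classes in label transfer. The closest work is Anonymous (2027), which contains the only earlier proof of the source theorem that we know. The model, the bias representation, the expression of the gap as an inner product and the quadratic coefficient all come from that paper. We rederive what we use.

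**Reweighting and covariance.** That reweighting changes a mean by a normalized covariance is the selection identity of Price (1970). That similarly ordered sequences have nonnegative covariance is Chebyshev's sum inequality, whose classical pairwise proof we use (Hardy et al., 1952, Sec. 2.17). The linear dependence of mean predictions on the class prior underlies black-box shift estimation (Lipton et al., 2018). Our contribution is to combine these facts with the transport constraint.

**Order from symmetry.** In discrete choice with exchangeable noise, an alternative with higher utility is chosen at least as often (Manski, 1975; Goeree et al., 2005). Hollander et al. (1977) develop such transposition arguments in general, and Lemma 2 adapts the idea to class coverage. Léger & Sylvestre (2025) prove comparison principles for entropic transport potentials, which we do not need.

## 3 POOLED TRANSPORT AS A COVARIANCE

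We fix the model, state two lemmas and then give the theorem. Appendix A contains the complete proof.

### 3.1 Population model and coverage gap

There are $K\ge2$ classes. A classifier with logits $\ell$ and temperature $\tau$ outputs $p=\mathrm{softmax}(\ell(X)/\tau)$, a random point of the open probability simplex. Calibration and query data share the law of $p$ given the label $Y$. Their priors are $\pi_c$ and $\pi_q=\pi_c+\delta$, so $\delta\in\mathbf 1^\perp$. For a query fraction $\lambda\in(0,1)$, the pool has prior $\pi_c+\lambda\delta$. Write $\mathbb E_c$ and $\mathbb E_{\rm pool}$ for calibration and pooled expectations.

Sinkhorn scaling multiplies the probabilities by one factor $r_k=e^{b_k}$ per class and one factor per image. Normalizing each image's probabilities removes the second factor and leaves

$$p^{(b)}_k=\frac{r_kp_k}{\langle p,r\rangle}.\tag{1}$$

Multiplying $r$ by a positive constant has no effect, so we take the bias $b$ in $\mathbf 1^\perp$.

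At threshold $t$, the prediction set contains $y$ when $1-p_y^{(b)}\le t$. Class $y$ therefore has coverage
$$F_y(b,t)=P(1-p_y^{(b)}\le t\mid Y=y).$$
The pooled predictor uses the converged transport and the calibration threshold for level $\alpha\in(0,1)$:

$$\mathbb E_{\rm pool}\,p^{(b)}=\pi_c,\qquad \langle\pi_c,F(b,\hat q)\rangle=1-\alpha.\tag{2}$$

Our results concern any pair $(b,\hat q)$ satisfying Eq. (2). Scores lie in $(0,1)$, so $0<\hat q<1$. Conditioning on the label shows that query coverage is $\mathrm{cov}=\langle\pi_q,F(b,\hat q)\rangle$. Hence

$$\mathrm{gap}:=\mathrm{cov}-(1-\alpha)=\langle\delta,F(b,\hat q)\rangle.\tag{3}$$

### 3.2 Assumptions

We keep the labels of Anonymous (2027). Class symmetry, **(H4)**, says that permuting the classes preserves the joint law of $(p,Y)$. It makes $\pi_c$ uniform and gives $\mathbb E_c\,p=\pi_c$, so the no-shift bias is zero. It also makes $F(0,t)$ a constant vector for every $t$.

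Let $\hat q_0$ be the no-shift threshold, and define

$$C_{\cdot y}=\mathbb E[p\mid Y=y],\qquad J=\mathbb E_c[\mathrm{Diag}(p)-pp^\top],\qquad D_{yk}=\partial_{b_k}F_y(0,\hat q_0).$$

By symmetry, each matrix has one diagonal value and one off-diagonal value. It acts on $\mathbf 1^\perp$ as multiplication by their difference, denoted $a_C$, $a_J$ or $a_D$. Assumptions **(H1)**, **(H2)** and **(H3)** are $a_C>0$, $a_D>0$ and $a_J>0$, respectively.

The local part of the source theorem assumes a smooth expansion about $\delta=0$. We use only the following two properties.

- **(S1)** For some vector $\phi$, $F(b,t)=F(0,\hat q_0)+Db+(t-\hat q_0)\phi+O(\|b\|^2+|t-\hat q_0|^2)$ near $(0,\hat q_0)$.
- **(S2)** The solutions of Eq. (2) satisfy $\|b\|+|\hat q-\hat q_0|=O(\|\delta\|)$ as $\delta\to0$.

Unmarked norms are Euclidean, and implied constants may depend on the model, $\lambda$ and $\alpha$. Proposition 1 shows that (S2) follows from the other assumptions.

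The two-class part of the source theorem assumes a positive density for the log-odds. We use a weaker condition that makes sense for every $K$.

- **(P)** Given any label, $p$ falls in each nonempty open subset of the simplex with positive probability.

### 3.3 One identity for the sign and the rate

For $r,v\in\mathbb R^K$, the covariance of $r_k$ and $v_k$ when $k$ is drawn from $p$ is

$$\mathrm{Cov}_p(r,v)=r^\top(\mathrm{Diag}(p)-pp^\top)v=\sum_{i<j}p_ip_j(r_i-r_j)(v_i-v_j).\tag{4}$$

The second equality follows by expanding and using $\sum_kp_k=1$.

**Lemma 1 (Covariance identity).** *Under (H4), the fitted scaling satisfies, for every $v\in\mathbb R^K$,*

$$\lambda a_C\langle\delta,v\rangle=-\,\mathbb E_{\rm pool}\frac{\mathrm{Cov}_p(r,v)}{\langle p,r\rangle}.\tag{5}$$

**Lemma 2 (Order of class coverages).** *Under (H4), $b_i\ge b_j$ implies $F_i(b,t)\ge F_j(b,t)$. The inequality is strict if $b_i>b_j$, $0<t<1$ and (P) holds.*

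The choices $v=F(b,\hat q)$ and $v=\delta$ give the two parts of the theorem.

**Theorem 1 (Global sign and quadratic loss).** *Assume (H1) and (H4).*

*(a) For every $K\ge2$, every $\lambda\in(0,1)$ and every query prior, writing $F=F(b,\hat q)$,*

$$\mathrm{gap}=-\frac1{\lambda a_C}\sum_{i<j}\mathbb E_{\rm pool}\!\left[\frac{p_ip_j}{\langle p,r\rangle}\right](r_i-r_j)(F_i-F_j)\le0.\tag{6}$$

*Under (P), the inequality is strict whenever $\delta\ne0$.*

*(b) If (H2), (H3), (S1) and (S2) also hold, then*

$$\mathrm{gap}=-\lambda\frac{a_Da_C}{a_J}\|\delta\|^2+O(\|\delta\|^3).\tag{7}$$

*In particular, the gap is negative for all small nonzero $\delta$.*

Part (b) is the local part of the source theorem. The global part is the case $K=2$, $\lambda=1/2$ of (a), as Appendix A.4 confirms.

The next statement removes two assumptions. The proof of Theorem 1 does not use it.

**Proposition 1 (Redundant assumptions).** *Under (H1)–(H4) and (S1), property (S2) holds. Moreover, the gap is negative for every $\delta\ne0$, whether or not (P) holds.*

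### 3.4 Comparison with the original proof

Both proofs use Eqs. (1)–(3), the scalar form of the three matrices and the expansion (S1). Table 1 lists the differences.

| | Anonymous (2027), Appendix B.6 | This paper |
|---|---|---|
| Transport constraint | Linearized, then rewritten separately for two classes | Used once, in the exact Eq. (5) |
| Quadratic law | Solve for $b$ with the pseudoinverse $J^+$, substitute, and reduce $\mathrm{sym}(DJ^+C)$ | Put $v=\delta$ and eliminate the number $\langle\delta,b\rangle$ |
| Global sign | Pass to log-odds, derive a fixed-point equation, locate its root by monotonicity, and compute both class coverages | Put $v=F$ and exchange two labels |
| Range of the global sign | $K=2$, $\lambda=1/2$ | All $K$ and $\lambda$ |

Table 1: **Steps and scope of the two proofs.**

## 4 LIMITATIONS

Like the source theorem, our results concern a symmetric population, converged transport and the score $1-p_y^{(b)}$. They do not cover finite samples or a fixed number of Sinkhorn iterations. The original linearization also describes the bias response without symmetry, which we do not address.

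## 5 CONCLUSION

Pooled transport must offset the shift through its class scaling, and symmetry orders the class coverages in the same way as that scaling. Their covariance is therefore nonnegative, and its pooled average measures the coverage lost. The identity behind this observation gives the sign at every shift and the quadratic rate near zero.

## A PROOFS

This appendix proves the two lemmas and Theorem 1 from the definitions in Sec. 3. No cited result is required.

### A.1 Lemma 1 (Covariance identity)

Before rescaling, $\mathbb E_{\rm pool}\,p=C(\pi_c+\lambda\delta)=\pi_c+\lambda a_C\delta$. After rescaling, $\mathbb E_{\rm pool}\,p^{(b)}=\pi_c$. Now take pooled expectations in

$$\langle p^{(b)}-p,\,v\rangle=\frac{\sum_kp_kr_kv_k-\langle p,r\rangle\langle p,v\rangle}{\langle p,r\rangle}=\frac{\mathrm{Cov}_p(r,v)}{\langle p,r\rangle}.\qquad\square$$

### A.2 Lemma 2 (Order of class coverages)

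Let $b'$ be $b$ with entries $i$ and $j$ exchanged. Symmetry gives $F_j(b,t)=F_i(b',t)$. In

$$\frac1{p_i^{(b)}}=1+\sum_{k\ne i}e^{b_k-b_i}\,\frac{p_k}{p_i},$$

replacing $b$ by $b'$ raises every exponent by at least $b_i-b_j\ge0$. Thus $p_i^{(b')}\le p_i^{(b)}$ pointwise, and $F_i(b',t)\le F_i(b,t)$.

If $b_i>b_j$, the pointwise inequality is strict. The average of $p_i^{(b')}$ and $p_i^{(b)}$ is continuous in $p$, with limits $0$ as $p_i\to0$ and $1$ as $p_i\to1$. For $0<t<1$ it therefore equals $1-t$ at some point. Near that point $p_i^{(b')}<1-t<p_i^{(b)}$, and by (P) this event has positive probability given $Y=i$. $\square$

### A.3 Theorem 1 (Global sign and quadratic loss)

**Part (a).** Put $v=F(b,\hat q)$ in Eq. (5). By Eqs. (3) and (4), this is the equality in Eq. (6). Each summand is nonnegative by Lemma 2. If $\delta\neq0$, then $r$ is not constant, since otherwise Eq. (5) would give $\langle\delta,v\rangle=0$ for all $v$. Under (P), any pair with $r_i\ne r_j$ contributes a positive summand.

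**Part (b).** Put $v=\delta$ in Eq. (5). By (S2), $r=\mathbf 1+b+O(\|\delta\|^2)$. Uniformly in $p$, the numerator is then $\mathrm{Cov}_p(b,\delta)+O(\|\delta\|^3)$, which has size $O(\|\delta\|^2)$. The denominator is $1+O(\|\delta\|)$ and the pooled prior is $\pi_c+O(\|\delta\|)$. Since $\mathbb E_c\mathrm{Cov}_p(b,\delta)=b^\top J\delta$, we get

$$\lambda a_C\|\delta\|^2=-a_J\langle\delta,b\rangle+O(\|\delta\|^3).$$

The constant vector $F(0,\hat q)$ is orthogonal to $\delta$, so (S1) and (S2) give

$$\mathrm{gap}=\langle\delta,\,F(b,\hat q)-F(0,\hat q)\rangle=a_D\langle\delta,b\rangle+O(\|\delta\|^3).$$

Eliminating $\langle\delta,b\rangle$ yields Eq. (7). Its leading coefficient is negative by (H1)–(H3). $\square$

### A.4 Correspondence with the source statement

This section translates Theorem 1 into the notation of the longer restatement in Anonymous (2027, Appendix B.6).

**Local statement.** That paper evaluates $C,J,D$ at the no-shift bias $b_0$. Equation (5) with $\delta=0$ and $v=r$ forces $r$ to be constant, so $b_0=0$ and the definitions agree. The matrix $\mathrm{sym}(DJ^+C)$ acts on $\mathbf 1^\perp$ as $a_Da_C/a_J$, so the matrix form of the expansion is Eq. (7).

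**Two-class statement.** There the log-odds $z=\log(p_1/p_2)$ has class-conditional distribution functions $G_1$ and $G_2(t)=1-G_1(-t)$, and $G_1$ has a positive density. These conditions give (H4) and (P). The remaining hypothesis, $\mathbb E[p_1\mid Y=1]>1/2$, is (H1), because $a_C=2\,\mathbb E[p_1\mid Y=1]-1$.

For $\delta=(\varepsilon,-\varepsilon)$ with $0<|\varepsilon|\le1/2$, part (a) gives $\mathrm{gap}=\varepsilon(F_1-F_2)<0$. By Lemma 2, $b_{\rm bin}=b_1-b_2$ has the sign opposite to $\varepsilon$. With $u=\log((1-\hat q)/\hat q)$, the definitions read $F_1=1-G_1(u-b_{\rm bin})$ and $F_2=1-G_1(u+b_{\rm bin})$. The same gap can thus be written $-\varepsilon[G_1(u-b_{\rm bin})-G_1(u+b_{\rm bin})]$, as in the source.

## B REMOVING THE AUXILIARY ASSUMPTIONS

This appendix proves Proposition 1. Choose $i$ maximizing $b$ and $j$ minimizing it. Equations (1), (5) and (6) are unchanged when $r$ is multiplied by a positive constant, so normalize $r_i=1$ and write $\rho=r_j=e^{b_j-b_i}\le1$.

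**Step 1. Size of the bias.** If $\rho=1$, then $b=0$. Otherwise put $v=r$ in Eq. (5) and keep only the pair $i,j$ in Eq. (4). We have $\langle p,r\rangle\le1$. Symmetry gives $a_J=K\,\mathbb E_c[p_ip_j]$, so $\mathbb E_{\rm pool}[p_ip_j]\ge(1-\lambda)a_J/K$. Hence

$$\frac{(1-\lambda)a_J}{K}(1-\rho)^2\le\lambda a_C\langle\delta,\mathbf 1-r\rangle\le\lambda a_C(1-\rho)\|\delta\|_1.$$

Thus $1-\rho=O(\|\delta\|)$. Since $b\in\mathbf 1^\perp$, it follows that $\|b\|_\infty\le-\log\rho=O(\|\delta\|)$.

**Step 2. Change in the threshold.** Let $H(t)$ be the common coordinate of $F(0,t)$. For any bias $b$, put $\eta=e^{\max b-\min b}-1$. Equation (1) gives $|p_y^{(b)}-p_y|\le\eta$, so

$$H(t-\eta)\le F_y(b,t)\le H(t+\eta).\tag{8}$$

By (S1), $H'(\hat q_0)$ exists. If it were zero, Eq. (8) at $t=\hat q_0$ would give $D=0$, contradicting (H2). As $H$ is nondecreasing, $H'(\hat q_0)>0$, and

$$H(t)<1-\alpha\ \text{ for }t<\hat q_0,\qquad H(t)>1-\alpha\ \text{ for }t>\hat q_0.\tag{9}$$

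Averaging Eq. (8) over $y$ at the fitted pair gives $H(\hat q-\eta)\le1-\alpha\le H(\hat q+\eta)$. By Eq. (9), $|\hat q-\hat q_0|\le\eta$. Together with Step 1, this proves (S2).

**Step 3. Strict loss.** Suppose $\delta\ne0$ and $\mathrm{gap}=0$. Then $\rho<1$ by Eq. (5), and Eq. (6) forces $F_i=F_j$. By Lemma 2 all class coverages lie between these two, so all equal $1-\alpha$. Since $p_i^{(b)}\ge p_i$ and $p_j^{(b)}\le p_j$, we have $F_j\le H(\hat q)\le F_i$. Equation (9) now gives $\hat q=\hat q_0$.

Set $\theta=(1-\rho)\hat q_0/K\in(0,1)$. By Eq. (9), the event

$$(1-\theta)(1-\hat q_0)\le p_i<1-\hat q_0$$

has positive probability given $Y=i$. On it, some $k\ne i$ has $p_k\ge\hat q_0/K$. By symmetry among the labels other than $i$, its intersection with $\{p_j\ge\hat q_0/K\}$ also has positive probability given $Y=i$. On that intersection,

$$\langle p,r\rangle\le1-(1-\rho)p_j\le1-\theta,\qquad\text{so}\qquad p_i^{(b)}\ge1-\hat q_0>p_i.$$

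These points are covered at bias $b$ but not at bias zero. No class-$i$ point loses coverage, because $p_i^{(b)}\ge p_i$ everywhere. Therefore $F_i>H(\hat q_0)=1-\alpha$, a contradiction. With Eq. (6), this shows that the gap is negative. $\square$
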